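# The Bias of the Controller-Gain Disk in Multidisk H∞ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multidisk H∞ synthesis, a stable controller is obtained by adding to the objective a disk ρ‖K‖∞ with small ρ. We ask how much performance this loses against the best stable controller, the order being free. For single-loop problems with any number of plants and channels, we prove that the loss is O(1/log²(1/ρ)) under three assumptions: one plant is strictly proper or has an unstable zero, stability margins do not collapse near the optimum, and the optimal value avoids finitely many explicit levels. The exponent 2 cannot be improved, and we compute the leading coefficient for a class of weighted sensitivity problems. For multivariable problems with a strictly proper plant, the margin assumption gives O(1/log(1/ρ)). Without it, the loss can be of exact order (log(1/ρ))^(−1/k) for any integer k ≥ 1.

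**Keywords:** H∞ synthesis, multidisk problems, strong stabilization, penalty methods, Nevanlinna–Pick interpolation, subordination.

## 1 Introduction

The multidisk problem asks for one controller which stabilizes plants $P^1,\dots,P^N$ and minimizes

$$f(K)=\max_{i=1,\dots,N}\|T_{w^i\to z^i}(K)\|_\infty .$$

Apkarian and Noll [1, Example 3] observe that stability of the controller itself fits this format. One adds a disk and solves

$$v(\rho)=\inf_K\ \max\{f(K),\ \rho\|K\|_\infty\}. \tag{1}$$

Their helicopter design uses $\rho=10^{-7}$, and the same device appears in [7]. As $\rho\to0$, the value $v(\rho)$ decreases to the best performance $\gamma_s$ of stable controllers. Our question is how small ρ must be. We call $v(\rho)-\gamma_s$ the *bias*, and we leave the controller order free so as to isolate the effect of ρ.

Earlier work on stable H∞ controllers is mainly of two kinds. State-space methods give sufficient conditions and design procedures [4, 10]. Exact solutions are known for scalar weighted sensitivity, where taking logarithms leads to Nevanlinna–Pick interpolation, as in Ganesh and Pearson [5]. The closest work to ours is that of Gumussoy and Özbay [8], who also bound the inverse of the interpolant, using a conformal map of a strip. We know of no convergence rate for (1), and this interpolation approach does not cover general families of plants and channels.

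Our main result, Theorem 4.1, concerns problems with one control and one measurement. Under the three assumptions listed in the abstract, the bias is $O(1/\log^2(1/\rho))$. This slow rate does occur. In a strictly proper example, $\rho=10^{-7}$ loses at least 6%, and a loss below 1% requires $\rho<10^{-24}$.

The proof composes a nearly optimal controller with a self-map of the disk. A plain dilation gives only the exponent 1. The exponent 2 comes from a map built from the controller's own gain. This map is borrowed from free probability, where it is the subordination function of free Brownian motion [2, 3]. It displaces some frequencies by much more than the permitted error. We show that the performance constraints have enough slack at those points to absorb the displacement.

Section 2 sets up the problem. Section 3 introduces changes of the frequency variable and proves the multivariable bound. Section 4 proves the main theorem. Section 5 gives the lower bounds and an exact coefficient.

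### Notation

We write $\mathbb D$ for the open unit disk, $\mathbb T$ for the circle and $dm$ for normalized arc length. Matrices carry the spectral norm. Transfer functions are also read as functions of $\lambda=(1-s)/(1+s)$. Thus $RH_\infty$ consists of the real rational functions without poles in $\overline{\mathbb D}$, and contains the real polynomials in λ. A function $F$ is *symmetric* if $F(\bar\lambda)=\overline{F(\lambda)}$. The letters $c,C$ denote positive constants which may change from line to line. They depend only on the plants and on the bound $B$ below. The function theory we use is in [6].

## 2 The penalized multidisk program

The plants $P^i$ are finite-dimensional and have the same number of controls and the same number $p$ of measurements. Let $G_i$ be the transfer matrix of $P^i$ from controls to measurements. Let $\mathcal S$ be the set of $K\in RH_\infty$ which internally stabilize every $P^i$. We assume $\mathcal S\ne\emptyset$ and put

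$$\gamma_s=\inf_{K\in\mathcal S}f(K),\qquad \gamma(M)=\inf\{f(K):K\in\mathcal S,\ \|K\|_\infty\le M\}.$$

The infimum in (1) is also taken over $\mathcal S$. For $\rho\le1$ and every $M$,

$$\gamma(C/\rho)\le v(\rho)\le\max\{\gamma(M),\rho M\}. \tag{2}$$

Indeed, $v(\rho)\le v(1)$, so near-minimizers of (1) have gain at most $C/\rho$. Taking $M=\rho^{-1/2}$, we see that upper and lower bounds on $\gamma(M)-\gamma_s$ by powers of $\log M$ give the same bounds on the bias, with $\log(1/\rho)$ in place of $\log M$.

Choose left coprime factorizations $G_i=Y_i^{-1}X_i$ over $RH_\infty$. For a constant matrix κ put

$$\Xi_i(\lambda,\kappa)=\begin{bmatrix}\kappa\\ I\end{bmatrix}\big(Y_i(\lambda)-X_i(\lambda)\kappa\big)^{-1}.$$

We use two standard facts [11]. First, $K\in RH_\infty$ stabilizes $P^i$ if and only if $Y_i-X_iK$ is invertible on $\overline{\mathbb D}$. Second, the closed-loop channel is then $T_i(\lambda,K(\lambda))$, where

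$$T_i(\lambda,\kappa)=T_i^0(\lambda)+U_i(\lambda)\,\Xi_i(\lambda,\kappa)\,V_i(\lambda) \tag{3}$$

with fixed $T_i^0,U_i,V_i\in RH_\infty$. This is the Youla parametrization, since $\Xi_i$ and the Youla parameter are affine functions of each other.

Our first two hypotheses are as follows.

**(H1)** One of the $G_i$, say $G_1$, vanishes at some point of $\overline{\mathbb D}$.

**(H2)** There are $B>0$ and a sequence of controllers $K\in\mathcal S$ with $f(K)\to\gamma_s$ along which $\|\Xi_i(\cdot,K)\|_\infty\le B$ for all $i$.

**Remark.** Hypothesis (H1) holds for strictly proper $G_i$, as assumed in [1]. Hypothesis (H2) says that $\gamma_s$ can be approached while the coprime factor stability margins stay away from zero. It holds whenever a bound on $f$ bounds the Youla parameters. For instance, it suffices that each distinct $G_i$ occurs in a channel satisfying the usual rank conditions of Riccati-based H∞ synthesis.

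## 3 Changing the frequency variable

The first lemma measures the effect of replacing $K$ by $K\circ\varphi$. It allows irrational and unbounded $K$.

**Lemma 3.1** *For every $B$ there are $\delta,C>0$ with the following property. Let $K$ be symmetric and analytic in $\mathbb D$, with every $\Xi_i(\zeta,K(\zeta))$ defined and of norm at most $B$ there. Put*

$$F(\zeta)=\max_i\|T_i(\zeta,K(\zeta))\|.$$

*Let φ be symmetric and analytic near $\overline{\mathbb D}$, with $\varphi(\overline{\mathbb D})\subset\mathbb D$ and $|\varphi(\lambda)-\lambda|\le\delta$ on $\mathbb T$. Then for every $M>\|K\circ\varphi\|_\infty$,*

$$\gamma(M)\le\max_{\lambda\in\mathbb T}\big\{F(\varphi(\lambda))+C|\varphi(\lambda)-\lambda|\big\}.$$

**Proof.** By the maximum principle, $|\varphi(\lambda)-\lambda|\le\delta$ on $\overline{\mathbb D}$. Put $\zeta=\varphi(\lambda)$, $\kappa=K(\zeta)$ and $J_i=[-X_i\ \ Y_i]$. Then

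$$\big(Y_i(\lambda)-X_i(\lambda)\kappa\big)\big(Y_i(\zeta)-X_i(\zeta)\kappa\big)^{-1}=I+\big(J_i(\lambda)-J_i(\zeta)\big)\Xi_i(\zeta,\kappa).$$

The right side is $I+O(|\lambda-\zeta|)$. For small δ it is invertible, and $\Xi_i(\lambda,\kappa)=\Xi_i(\zeta,\kappa)+O(|\lambda-\zeta|)$. By (3),

$$\|T_i(\lambda,\kappa)\|\le F(\zeta)+C|\lambda-\zeta|.$$

The Taylor polynomials of $K\circ\varphi$ are real and converge uniformly on $\overline{\mathbb D}$. They therefore eventually belong to $\mathcal S$ and have gain below $M$, and their closed-loop channels converge uniformly. ■

The gain of a stable controller is controlled by a positive harmonic function of bounded mass.

**Lemma 3.2** *Assume (H1). Let $K\in\mathcal S$ satisfy $\|\Xi_1(\cdot,K)\|_\infty\le B$, and put*

$$h=\log\big(B^p\,|\det(Y_1-X_1K)|\big).$$

*Then $h$ is harmonic near $\overline{\mathbb D}$. On $\overline{\mathbb D}$ we have $h\ge0$ and $\|K\|\le e^h$. Moreover $h(0)=\int h\,dm\le C$.*

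**Proof.** The matrix $\Delta=Y_1-X_1K$ is invertible on $\overline{\mathbb D}$, with all singular values at least $1/B$. Hence $h$ is harmonic and nonnegative, and

$$\|K\|\le\|K\Delta^{-1}\|\,\|\Delta\|\le B\cdot B^{p-1}|\det\Delta|=e^h.$$

By (H1), $X_1$ vanishes somewhere in $\overline{\mathbb D}$. Fix $\lambda_1\in\mathbb D$ with $B\|X_1(\lambda_1)\|\le1/2$. The identity $Y_1\Delta^{-1}=I+X_1K\Delta^{-1}$ gives $|\det\Delta(\lambda_1)|\le2^p|\det Y_1(\lambda_1)|$. Thus $h(\lambda_1)\le C$, and Harnack's inequality bounds $h(0)$. ■

**Theorem 3.3** *Under (H1) and (H2), $v(\rho)-\gamma_s=O(1/\log(1/\rho))$.*

**Proof.** For small ε take $K$ from (H2) with $f(K)\le\gamma_s+\varepsilon$, and let $\varphi(\lambda)=(1-\varepsilon)\lambda$. Harnack's inequality gives $h\circ\varphi\le2h(0)/\varepsilon$. By the two lemmas, $\gamma(e^{C/\varepsilon})\le\gamma_s+C\varepsilon$. Now use (2). ■

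## 4 Single-loop problems

In this section $K$ is scalar. The number of plants and the dimensions of $w^i,z^i$ remain arbitrary.

### 4.1 Critical levels

At points where no $G_i$ vanishes, $\Xi_i(\lambda,\kappa)$ tends to $(-1/X_i(\lambda),0)^T$ as $\kappa\to\infty$. There we define the high-gain limit

$$f_\infty(\lambda)=\max_i\|T_i(\lambda,\infty)\|.$$

For channels $W_1S$, $W_2(1-S)$ and $W_3KS$, where $S=(1-GK)^{-1}$, this is $\max\{|W_2|,|W_3/G|\}$.

The function $f_\infty$ is locally Lipschitz and semialgebraic. Along $\mathbb T$ it is locally a maximum of finitely many real analytic functions, by Rellich's theorem on analytic Hermitian families. It therefore has one-sided derivatives in the angle, the left one being at most the right one.

Call a level *critical* if $f_\infty$ takes it at a point of $\mathbb T$ where a one-sided derivative is zero. By semialgebraicity there are finitely many critical levels, and they can be read off the plant data. Our third hypothesis is:

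**(H3)** The level $\gamma_s$ is not critical.

**Theorem 4.1** *For a single-loop multidisk problem satisfying (H1)–(H3),*

$$\gamma(M)-\gamma_s=O\big(1/\log^2M\big),\qquad v(\rho)-\gamma_s=O\big(1/\log^2(1/\rho)\big).$$

The proof occupies the rest of this section. Let ε be small, and take $K$ from (H2) with $f(K)\le\gamma_s+\varepsilon$. All constants are independent of ε and $K$. With $F$ and $h$ as in Section 3, define the *slack*

$$\sigma=\gamma_s+\varepsilon-F.$$

It is continuous on $\overline{\mathbb D}$ and satisfies $0\le\sigma\le C$. It is superharmonic in $\mathbb D$, because $F$ is a maximum of norms of analytic functions.

### 4.2 High gain creates slack

Put $\psi=\gamma_s-f_\infty$. This function is Lipschitz on the compact set

$$\mathcal A=\{\zeta\in\overline{\mathbb D}:|X_i(\zeta)|\ge1/(2B)\text{ for all }i\}.$$

There is a constant $h_*$ such that

$$h(\zeta)\ge h_*\quad\Longrightarrow\quad\zeta\in\mathcal A\ \text{ and }\ |\sigma(\zeta)-\varepsilon-\psi(\zeta)|\le Ce^{-h(\zeta)}. \tag{4}$$

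To see this, note that $e^h\le C(1+|K|)$, so $|1/K|\le Ce^{-h}$ when $h$ is large. The bound on $\Xi_i$ gives $|Y_i/K-X_i|\ge1/B$, whence $\zeta\in\mathcal A$. Finally $\Xi_i(\zeta,K(\zeta))-\Xi_i(\zeta,\infty)=O(|1/K(\zeta)|)$.

Let $Z$ be the zero set of ψ in $\mathcal A\cap\mathbb T$. Put $d(\xi)=\min\{1,\operatorname{dist}(\xi,Z)\}$, with $d\equiv1$ if $Z$ is empty. By (H3) and compactness, $Z$ is finite and

$$|\psi|\ge c\,d\quad\text{on }\mathcal A\cap\mathbb T. \tag{5}$$

We first show that little of the mass of $h$ lies near $Z$.

**Lemma 4.2** *There are constants $C_1,C$ such that, for $C_1\varepsilon\le t\le1$,*

$$\int_{\{d\le t\}}h\,dm\le Ct\log(2/t).$$

**Proof.** Since $\int h\,dm\le C$, we may assume that $t$ is small. Let $\xi_0\in Z$. Both one-sided derivatives of $f_\infty$ at $\xi_0$ are nonzero, and the left one is at most the right one. Hence ψ decreases at a linear rate as we leave $\xi_0$ in at least one direction along $\mathbb T$.

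Move a distance $t$ in that direction, and then inward by a small fixed multiple of $t$. We reach a point ζ with

$$|\zeta-\xi_0|\le2t,\qquad 1-|\zeta|\ge ct,\qquad\psi(\zeta)\le-ct.$$

If $h(\zeta)\ge h_*$, then (4) gives $0\le\sigma(\zeta)\le\varepsilon-ct+Ce^{-h(\zeta)}$. For $C_1$ large, it follows in either case that $h(\zeta)\le C\log(2/t)$.

The Poisson kernel at ζ is at least $c/t$ on the arc $|\xi-\xi_0|\le t$. The integral of $h$ over this arc is therefore at most $Ct\,h(\zeta)$. Summing over $Z$ proves the lemma. ■

Enlarge $C_1$ so that (5) gives $|\psi|>2\varepsilon$ wherever $d\ge C_1\varepsilon$ on $\mathcal A\cap\mathbb T$. Let $n$ be the largest integer with $2^{-n}\ge C_1\varepsilon$. For $0\le k<n$ define

$$\Sigma_k=\{\xi\in\mathbb T:\ 2^{-k-1}\le d(\xi)\le2^{-k},\ h(\xi)\ge\varepsilon^{-1/2}\},$$

$$H_k(\zeta)=\int_{\Sigma_k}\frac{\xi+\zeta}{\xi-\zeta}\,h(\xi)\,dm(\xi),\qquad h_k=\operatorname{Re}H_k,\qquad a_k=H_k(0).$$

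The $H_k$ are symmetric, and $0\le h_k\le h$. Lemma 4.2 gives

$$a_k\le C(k+1)2^{-k}. \tag{6}$$

The next lemma is the key step.

**Lemma 4.3** *For $0\le k<n$ we have $\min\{h_k,1\}\le C(k+1)2^k\sigma$ throughout $\mathbb D$.*

**Proof.** We may assume $\Sigma_k\neq\emptyset$. On $\Sigma_k$, (4) applies, and its error term is at most ε when ε is small. Since $\sigma\ge0$, this gives $\psi\ge-2\varepsilon$. But $|\psi|>2\varepsilon$ there, so ψ is positive. By (4) and (5), for some constant $c_1>0$,

$$\sigma\ge\psi\ge2c_12^{-k}\quad\text{on }\Sigma_k.$$

Let $\Lambda=\Lambda_0(k+1)$ with $\Lambda_0\ge\max\{1,h_*\}$, and suppose $h_k(\zeta)\ge\Lambda$. The Poisson kernel is at most $2/|\xi-\zeta|$, so by (6),

$$\operatorname{dist}(\zeta,\Sigma_k)\le2a_k/\Lambda\le C2^{-k}/\Lambda_0.$$

Also $h(\zeta)\ge\Lambda$, so $e^{-h(\zeta)}\le e^{-\Lambda_0}2^{-k}$. By (4) and the Lipschitz property of ψ,

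$$\sigma(\zeta)\ge\big(2c_1-C/\Lambda_0-Ce^{-\Lambda_0}\big)2^{-k}\ge c_12^{-k},$$

once the constant $\Lambda_0$ is large enough.

Now consider the superharmonic function $\sigma-c_12^{-k}h_k/\Lambda$ on the open set $\{h_k<\Lambda\}$. Its lower limit is nonnegative at every boundary point. At boundary points in $\mathbb D$ or in $\Sigma_k$, this follows from the two estimates above. At the other points of $\mathbb T$, it holds because $h_k\to0$. The minimum principle gives $\sigma\ge c_12^{-k}\min\{h_k/\Lambda,1\}$ in $\mathbb D$, which implies the claim. ■

### 4.3 Proof of Theorem 4.1

Put $w_k=2^{-k/2}$ and $H=1+\sum_{k<n}w_kH_k$. Define $\zeta=\varphi(\lambda)$ by the subordination equation

$$\zeta=\lambda\,e^{-\varepsilon H(\zeta)}. \tag{7}$$

Since $\operatorname{Re}H\ge1$, Rouché's theorem gives exactly one solution in $\mathbb D$, a simple one, for each $|\lambda|<e^\varepsilon$. Hence φ is analytic there. It is symmetric by uniqueness.

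Fix $\lambda\in\mathbb T$, and put $\zeta=\varphi(\lambda)$ and $x=1-|\zeta|$. Harnack's inequality and the Cauchy–Schwarz inequality give, at ζ,

$$h_k\le\frac{2a_k}{x},\qquad |H_k|^2\le a_k\int_{\Sigma_k}\frac{4h\,dm}{|\xi-\zeta|^2}\le\frac{4a_kh_k}{x}. \tag{8}$$

By (7), $x\le-\log(1-x)=\varepsilon\operatorname{Re}H\le C\varepsilon/x$. Thus $x\le1/2$ for small ε. Then $-\log(1-x)\le2x$, so

$$\varepsilon\Big(1+\sum_kw_kh_k\Big)\le2x. \tag{9}$$

*The gain.* Multiplying the bounds on $h_k$ in (8) and (9), and using (6), we get

$$h_k^2\le\frac{4a_k}{\varepsilon w_k}\le\frac{C(k+1)2^{-k/2}}{\varepsilon}.$$

Hence $\sum_kh_k\le C\varepsilon^{-1/2}$.

The set $\{d\le2^{-n}\}$ carries mass at most $C\varepsilon\log(1/\varepsilon)$ by Lemma 4.2. Since $x\ge\varepsilon/2$, it contributes at most $C\log(1/\varepsilon)$ to the Poisson integral $h(\zeta)$. Outside this set and the $\Sigma_k$, we have $h<\varepsilon^{-1/2}$ on $\mathbb T$. Therefore $h(\zeta)\le C\varepsilon^{-1/2}$, and

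$$\|K\circ\varphi\|_\infty\le\exp(C\varepsilon^{-1/2}). \tag{10}$$

*The displacement.* By (8), (9), (6) and Lemma 4.3,

$$(\varepsilon w_k|H_k|)^2\le8\varepsilon a_kw_k\,\frac{w_kh_k}{1+w_kh_k}\le8\varepsilon a_kw_k\min\{h_k,1\}\le C(k+1)^22^{-k/2}\,\varepsilon\,\sigma(\zeta).$$

Take square roots and sum over $k$. Since $|1-e^{-y}|\le|y|$ for $\operatorname{Re}y\ge0$, equation (7) yields

$$|\varphi(\lambda)-\lambda|\le\varepsilon|H(\zeta)|\le\varepsilon+C\sqrt{\varepsilon\,\sigma(\zeta)}. \tag{11}$$

*The performance.* The right side of (11) is $O(\sqrt\varepsilon)$, so Lemma 3.1 applies. By (11) and completion of the square,

$$F(\zeta)+C|\zeta-\lambda|\le\gamma_s+C\varepsilon-\sigma(\zeta)+C\sqrt{\varepsilon\,\sigma(\zeta)}\le\gamma_s+C'\varepsilon.$$

With (10), this gives $\gamma(M)\le\gamma_s+C'\varepsilon$ whenever $\log M>C\varepsilon^{-1/2}$. That is the first assertion, and the second follows from (2). ■

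## 5 Applications

### 5.1 Weighted sensitivity: the exact coefficient

Let $G$ be scalar and biproper, with no poles or zeros on the imaginary axis. Suppose its right half-plane zeros $z_1,\dots,z_r$, $r\ge1$, are simple. The channels are $W_iS$, where $S=(1-GK)^{-1}$ and $W_i\in RH_\infty$. We assume that $\max_i|W_i|$ is bounded away from zero on the axis and, as before, that $\mathcal S\ne\emptyset$.

Let $O$ be the symmetric outer function with modulus $\max_i|W_i|$. Let Θ be the symmetric Blaschke product of the unstable poles of $G$, and put $b_k=\Theta(z_k)/O(z_k)$.

A *branch* is a vector β which takes conjugate values at conjugate nodes and satisfies $e^{\beta_k}=\pm b_k$, with one sign for all $k$. Put

$$\mathcal C=\Big[\frac1{z_k+\bar z_l}\Big]_{k,l},\qquad D(t)=\operatorname{diag}(t+\beta_k),\qquad \Pi(t)=D(t)\,\mathcal C+\mathcal C\,D(t)^H.$$

Let $t_\beta$ be the least $t$ with $\Pi(t)\succeq0$. With $D=D(t_\beta)$ and the singular matrix $\Pi=\Pi(t_\beta)$, define

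$$\kappa_\beta=\max_{0\ne x\in\ker\Pi}\frac{x^HD\,\Pi\,D^Hx}{x^H\mathcal Cx}.$$

**Theorem 5.1** *In this setting, if $b_1=\dots=b_r$, then $v(\rho)=\gamma_s$ for all small ρ. Otherwise*

$$v(\rho)=\gamma_s\Big(1+\frac{\pi^2\kappa_*}{24\log^2(1/\rho)}+O\big(\log^{-3}(1/\rho)\big)\Big),$$

*where $\log\gamma_s=\min_\beta t_\beta$, and $\kappa_*>0$ is the least $\kappa_\beta$ among the minimizing branches.*

The description of $\gamma_s$ goes back to [5], and the use of a strip follows [8].

**Proof.** Let $\Gamma(L)$ be the infimum of the $\gamma>0$ for which there is a symmetric analytic $H$ on the right half-plane with

$$0\le\operatorname{Re}H\le L,\qquad H(z_k)=\log\gamma+\beta_k\ \text{ for some branch }\beta. \tag{12}$$

We use the correspondence

$$S=\pm\gamma\,\Theta\,e^{-H}/O,\qquad K=(S-1)/(GS).$$

If $K\in\mathcal S$, then $S/\Theta$ is invertible in $RH_\infty$ and $S(z_k)=1$. Taking $\gamma=f(K)$ gives (12) with $e^L=C(1+\|K\|_\infty)$, as long as γ stays bounded.

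Conversely, let $H$ solve (12). Then $\gamma\ge1/|b_1|$, and $K$ is analytic with $\|K\|_\infty\le Ce^L$. For the factorization $Y=\Theta$, $X=G\Theta$, the function $\Xi=((S-1)/(G\Theta),\,S/\Theta)^T$ is bounded, and $|W_iS|\le\gamma$. We may apply Lemma 3.1 with dilations tending to the identity. Hence, for large $M$,

$$\Gamma(\log M+C)\le\gamma(M)\le\Gamma(\log M-C). \tag{13}$$

For bounded γ, the number $\operatorname{Re}H(z_1)$ is bounded. Since $H$ is symmetric with nonnegative real part, all $H(z_k)$ are then bounded. So only finitely many branches matter.

The map $y\mapsto(2L/\pi)\tan(\pi y/2L)$ sends the strip $0<\operatorname{Re}y<L$ conformally onto the right half-plane. On bounded sets it equals $y+\eta y^3+O(\eta^2)$, where $\eta=\pi^2/(12L^2)$.

Pick's theorem states that values $y_k$ at the $z_k$ are taken by an analytic function with nonnegative real part if and only if $[(y_k+\bar y_l)/(z_k+\bar z_l)]\succeq0$. For symmetric data the function can be made symmetric by averaging. Thus, for large $L$ and bounded $t=\log\gamma$, (12) is solvable on the branch β exactly when a matrix of the form

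$$\Pi+2(t-t_\beta)\,\mathcal C+\eta\big(D^3\mathcal C+\mathcal C(D^H)^3\big)+O\big(\eta^2+\eta|t-t_\beta|\big) \tag{14}$$

is positive semidefinite. Direct expansion shows that

$$D^3\mathcal C+\mathcal C(D^H)^3=D^2\Pi-D\,\Pi\,D^H+\Pi(D^H)^2.$$

On $\ker\Pi$ only the middle term contributes to the quadratic form. By first-order perturbation, the least eigenvalue of (14) relative to $\mathcal C$ is

$$2(t-t_\beta)-\eta\kappa_\beta+O\big(\eta^2+\eta|t-t_\beta|\big).$$

The least feasible $t$ is therefore $t_\beta+\eta\kappa_\beta/2+O(\eta^2)$. Minimize over the branches, and use (13) and (2) with $M=\gamma_s/\rho$. This proves the expansion.

Suppose $\kappa_\beta=0$. Then $\ker\Pi$ is invariant under $D^H$, so it contains an eigenvector $x$ of $D^H$. For some $k$,

$$0=x^H\Pi x=2\operatorname{Re}(t_\beta+\beta_k)\,x^H\mathcal Cx.$$

The symmetric Pick interpolant thus has zero real part at an interior point, and so vanishes identically. This forces all $b_k$ to be equal.

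Conversely, if the $b_k$ are equal, then $H=0$ solves (12) at the lower bound $\gamma=1/|b_1|$. By (13) and (2), the bias vanishes for small ρ. ■

In this class, the penalty is thus exact for small ρ when there is one unstable zero. With two or more, it is exact only if the $b_k$ happen to coincide.

### 5.2 A strictly proper example

The exponent 2 is also attained by a strictly proper plant. Let

$$G=\frac{(s-1)(s-2)}{(s+2)^3},\qquad W=\Big(\frac{(2s+1)^2}{4s^2+2s+30}\Big)^3,$$

$$f(K)=\max\{\|WS\|_\infty,\ \alpha\|KS\|_\infty\}.$$

**Proposition 5.2** *For every sufficiently small fixed $\alpha>0$, hypotheses (H1)–(H3) hold, $\gamma_s=1$, and the bias is of exact order $1/\log^2(1/\rho)$. Moreover $v(10^{-7})\ge1.06$, and $v(\rho)<1.01$ requires $\rho<10^{-24}$.*

**Proof.** Put $a=\log8$. Then $W(1)=e^{-2a}$, $W(2)=e^{-a}$ and $W(\infty)=1$. On the axis, $|W|\ge30^{-3}$ and $|G|\le1/3$.

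Since $S(\infty)=1$, we have $\gamma_s\ge1$. The zero-free function $S_*=e^{-2a/s}/W$ is bounded and equals 1 at $s=1,2,\infty$. So $Q_*=(S_*-1)/G$ is bounded. Take $\alpha<1/4$ with $\alpha\|Q_*\|_\infty\le1$. Lemma 3.1, applied to $K=Q_*/S_*$ and dilations, gives $\gamma_s=1$.

Hypothesis (H1) is clear, and (H2) holds because $G$ is stable and $f$ bounds $KS$. Here $f_\infty=\alpha/|G|$, whose critical levels are $4\alpha$ and $\sqrt{12}\,\alpha$. So (H3) holds, and Theorem 4.1 gives the upper bound.

For the lower bound, let $K\in\mathcal S$ and $t=\log f(K)$. The symmetric function $H=t-\log(WS)$ satisfies $H(1)=2a+t$, $H(2)=a+t$ and

$$0<\operatorname{Re}H<L:=\log\big(30^3f(K)(1+\|K\|_\infty/3)\big).$$

Harnack's inequality for $\Phi=\tan(\pi H/2L)$ gives $\Phi(1)\le2\Phi(2)$. The function $\log(\tan y/y)-y^2/3$ increases on $(0,\pi/2)$, because $1/\sin x\ge1/x+x/6$ on $(0,\pi)$. Therefore

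$$\frac t{2a}\ \ge\ \log\frac{2a+2t}{2a+t}\ \ge\ \frac{\pi^2}{12L^2}\big((2a+t)^2-(a+t)^2\big)\ \ge\ \frac{\pi^2a^2}{4L^2}.$$

Hence $\log f(K)\ge\pi^2a^3/(2L^2)>44/L^2$, which gives the lower bound by (2).

If $v(10^{-7})<1.06$, some $K$ has $f(K)<1.06$ and $L<26$. This contradicts $44/26^2>\log1.06$. Finally, $f(K)<1.01$ forces $L>66$, so $\|K\|_\infty>2\cdot10^{24}$. ■

### 5.3 Collapsing stability margins

Hypothesis (H2) cannot be removed from Theorem 3.3. The example below exploits a near cancellation in the right half-plane. Smith and Sondergeld [9] used that mechanism to force stable compensators of high order.

**Proposition 5.3** *For every integer $k\ge1$ there is a problem with one channel, one control, two measurements and a stable, strictly proper $G$, whose bias is of exact order $(\log(1/\rho))^{-1/k}$.*

**Proof.** Let

$$y_1=w+(1+\lambda)u,\qquad y_2=(1+\lambda)\lambda^{k+1}u,\qquad z=u+w.$$

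For $K=[K_1\ K_2]\in\mathcal S$, the function $S=(1-KG)^{-1}$ has no zeros in $\overline{\mathbb D}$. The channel is $T=1+SK_1$, and

$$S=-\lambda+(1+\lambda)T+O(\lambda^{k+1}).$$

Suppose $\|T\|_\infty\le\varepsilon$ with ε small, and $\|K\|_\infty\le M$. The Taylor coefficients of $S$ satisfy $0<|s_0|\le\varepsilon$, $s_1=-1+O(\varepsilon)$, and $s_j=O(\varepsilon)$ for $2\le j\le k$. The $k$th coefficient of $\log S$ is therefore

$$-\tfrac1k(-s_1/s_0)^k+O(|s_0|^{1-k}),$$

which has modulus at least $c\varepsilon^{-k}$.

On the other hand, $|S|\ge1/(1+3M)$. Carathéodory's inequality bounds each nonconstant Taylor coefficient of a function with nonnegative real part by twice its real part at 0. Applied to $\log((1+3M)S)$, it gives $c\varepsilon^{-k}\le2\log(1+3M)$.

For the converse, let $q$ be the Taylor polynomial of degree $k$ of $\log(\varepsilon-(1-\varepsilon)\lambda)$, plus the multiple of $\lambda^{k+1}$ which makes $q(-1)=0$. Its coefficients are $O(\varepsilon^{-k})$. Put

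$$K_1=(\varepsilon-1)e^{-q},\qquad K_2=\frac{1-e^{-q}\,(\varepsilon-(1-\varepsilon)\lambda)}{(1+\lambda)\lambda^{k+1}}.$$

These are symmetric entire functions. They are bounded by $\exp(C\varepsilon^{-k})$ on $|\lambda|=2$, and hence on $\overline{\mathbb D}$. They give $S=e^q$ and $T=\varepsilon$. Approximation by Taylor polynomials yields $\gamma(\exp(C\varepsilon^{-k}))\le\varepsilon$.

Thus $\gamma_s=0$, and $\gamma(M)$ is of exact order $(\log M)^{-1/k}$. Now use (2). ■

## 6 Conclusion

For single-loop multidisk problems satisfying (H1)–(H3), the worst-case order of the bias caused by the disk $\rho\|K\|_\infty$ is exactly $1/\log^2(1/\rho)$. A gain of $\exp(C/\sqrt\varepsilon)$ suffices for a stable controller to come within ε of the optimum, and a gain of $\exp(c/\sqrt\varepsilon)$ can be necessary. The lower bounds hold for controllers of every order, so no improvement of the optimization method can remove them. The upper bounds require the order to be free.

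We have not determined the optimal exponent for multivariable problems satisfying (H1) and (H2). Our results place it between 1 and 2. At the critical levels excluded by (H3), we likewise obtain only the bound of Theorem 3.3.
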